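\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\allowdisplaybreaks
\newcommand\given{\,|\,}
\newcommand\Prob{{\mathbb P}}
\newcommand\field{{\mathbb F}}
\newcommand\E{{\mathbb E}}
\newcommand\eps{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{center}
{\bf \Huge Probabilistic analysis of error propagation in arithmetic coding}

\bigskip
{\bf \large Claude. Autonomous unpublished manuscript}
\end{center}

\section*{Abstract}
One wrong bit in the output of an arithmetic coder is widely believed to ruin the rest of the message. We prove a sharp form of this belief for the infinite-precision coder of a known source of independent bits, each equal to 1 with probability $p$.

Let $p$ be any rational number other than $1/2$, or any number outside a certain set of measure zero. After one flipped code bit, the decoded message is almost surely asymptotically independent of the true one, in the sense of block frequencies. In particular, the fraction of wrong bits tends to $2p(1-p)$. For the same $p$, every finite pattern of flips, insertions and deletions obeys an all-or-nothing law: the decoder either resynchronizes exactly or produces an asymptotically independent message. For rational $p\ne 1/2$, the edit distance in the second case grows linearly.

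\bigskip\noindent
{\bf Keywords:} Arithmetic coding, error propagation, synchronization, martingale, Takagi function, valuation.

\bigskip\noindent
{\bf AMS subject classifications:} Primary: 68P30, 94A45. Secondary: 60F15, 60G42, 11K16.

\section{Arithmetic decoding}
Prefix codes tend to repair themselves. After an error, the decoder misreads a few letters and usually falls back into step. This has been studied since Gilbert and Moore~\cite{Gilbert}. Almost all complete binary prefix codes have a synchronizing string~\cite{Freiling}, and the damage done by an error can be computed from a finite Markov chain~\cite{Maxted,Malinowski}.

Arithmetic codes~\cite{Witten,Said} have the opposite reputation. Their sensitivity to errors has been used for error detection~\cite{Boyd}, and the cost of resynchronizing them by a search is considered in~\cite{Moo}. The finite-chain method does not apply to them, because the exact decoder has infinitely many states. We know of no earlier theorem that determines the long-run behavior of this decoder after an error.

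We work in the model of Mahmoud and Rivertz~\cite{MR}. The message bits are independent, equal to 1 with probability $p\in(0,1)$ and to 0 with probability $q=1-p$. The coder starts from $[0,1)$ and repeatedly divides its interval in the ratio $q:p$, keeping the left part on a 0 and the right part on a 1. The intervals shrink to a point $x$, whose binary expansion is the code stream. This point is uniformly distributed for every $p$, which is the robustness discussed in~\cite{MR}. Our purpose is to study the robustness of the way back from $x$ to the message. The decoder is the following loop:

\begin{tabbing}
\hskip 1cm\=\hskip 1cm\=\hskip 1cm\=\kill
\>{\bf repeat}\\
\>\>{\bf if} $x<q$\\
\>\>\>{\bf then} output 0; \ $x\gets x/q$\\
\>\>\>{\bf else} output 1; \ $x\gets (x-q)/p$
\end{tabbing}

An {\em error pattern} is a finite list of flips, insertions and deletions of code bits. It turns $x$ into another point $y$. We say that the decoder {\em recovers} if the messages decoded from $x$ and $y$ {\em share a tail}, that is, if they coincide after a finite prefix is removed from each. The two prefixes may have different lengths.

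\begin{example}\label{Ex:recover}
Take $p=3/4$. Three code streams and their messages are
\begin{align*}
0.00011&\implies 01011101\ldots &&\mbox{(as sent)},\\
0.01001&\implies 10011101\ldots &&\mbox{(bits 2 and 4 flipped)},\\
0.01011&\implies 10110110\ldots &&\mbox{(bit 2 flipped)}.
\end{align*}
On streams that begin with $0001$, the double error adds $\frac3{16}$. This moves the interval $[\frac1{16},\frac14)$ of the word $01$ exactly onto the interval $[\frac14,\frac7{16})$ of the word $10$. So recovery can have positive probability.
\end{example}

Call $p$ {\em admissible} if the odds $p/q$ are not an algebraic unit, a unit being an algebraic integer whose reciprocal is also an algebraic integer. Every rational $p\neq 1/2$ is admissible, and so is every transcendental $p$. We prove the following.
\begin{itemize}
\item For admissible $p$, recovery from a single flipped bit has probability zero (Lemma~\ref{Lm:flip}).
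\item For every admissible algebraic $p$, and for almost every $p$, a decoder that does not recover almost surely produces a message asymptotically independent of the true one (Theorem~\ref{Th:main}).
\item For every admissible algebraic $p$, the edit distance then grows linearly (Theorem~\ref{Th:edit}).
\end{itemize}
Some restriction on $p$ is needed, since at $p=1/2$ one flipped code bit changes one message bit.

The main difficulty is {\em false recovery}. A decoder that never recovers might still come very close to the right state, and then be correct for a very long time. We show that these episodes are short. Between them, the numbers of ones in the two messages wander apart. The two decoders are then reading distant parts of the code stream, which makes their outputs independent.

Several tools are borrowed. The use of algebraic separation to turn near coincidences into exact ones goes back to Garsia~\cite{Garsia}; see also Hochman~\cite{Hochman}. Hata and Yamaguti~\cite{Hata} found that differentiating the coding function in $p$ gives a Takagi function. Our treatment of almost every $p$ is a transversality argument in the spirit of Solomyak~\cite{Solomyak}.

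\section{Notation}
Let $f_0(t)=qt$ and $f_1(t)=q+pt$. For a binary word $w=w_1\ldots w_n$, put $f_w=f_{w_1}\circ\cdots\circ f_{w_n}$. The interval delivered by the coder,
$$I_w=[X_w,Y_w)=f_w\big([0,1)\big),$$
is called a {\em cell} of depth $n$. Its length is $L_w=p^{S_w}q^{n-S_w}$, where $S_w$ is the number of ones in $w$. Its {\em cut} is $c_w=f_w(q)$. Two cells are either nested or disjoint.

Let $T$ be one step of the decoder, so that $T=f_b^{-1}$ on $I_b$ for $b=0,1$. The first $n$ bits decoded from $x$ form the word $x|n$. For uniform $x$ these bits have the law of the source, and $T^nx$ is uniform and independent of $x|n$. We write
$$\alpha=\min(p,q),\qquad \beta=\max(p,q),\qquad \eta=\alpha^2/10,\qquad \eps=\eta/5.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p$, unless we say otherwise.

We twice use an elementary fact. If $e$ is affine and $\max_{[0,1]}|e|=d>0$, then for $\delta>0$,
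\begin{equation}\label{Eq:affine}
\{t\in[0,1]:|e(t)|\le\delta\}\ \mbox{ is an interval of length at most }4\delta/d.
\end{equation}
Indeed, if the set is nonempty and $\delta\le d/2$, the slope of $e$ is at least $d/2$ in absolute value.

\section{Probabilistic analysis}\label{Sec:chain}
On each dyadic interval of a suitable depth, an error pattern acts as a {\em dyadic map} $h(x)=2^kx+b$, with $k$ an integer and $b$ a dyadic rational. There are countably many such maps. We follow the intervals $h(I_{x|n})$ and compare them with cells.

Almost every $x$ with $h(x)\in(0,1)$ has a prefix $u$ with $h(I_u)\subset[0,1)$. Conditioning on this prefix and putting $g=h\circ f_u$ leads to the following setting. We are given an increasing affine map $g$ of slope $a$, with $J=g([0,1))\subset[0,1)$. The point $t$ is uniform on $[0,1)$, and
$$y=g(t),\qquad J_w=g(I_w),\qquad J_n=J_{t|n}.$$
Let $\field_n$ be the sigma field generated by $t|n$. The sequence $J_n$ is a Markov chain, namely the coder started from $J$ in place of $[0,1)$.

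We say that the chain {\em aligns} if some $J_n$ is a cell. All later intervals are then cells too. Alignment implies recovery. Conversely, if $T^nt=T^my$, then $f_{y|m}^{-1}\circ g\circ f_{t|n}$ fixes $T^nt$. An affine map other than the identity has at most one fixed point. Hence, outside a countable set of $t$, recovery and alignment are the same event.

The {\em misfit} of $J$ is
$$d(J)=\inf_v\ \frac{\max\big(|g(0)-X_v|,\,|g(1)-Y_v|\big)}{a}.$$
Put $d_n=d(J_n)$. A time $n$ is {\em active} if $d_n\ge\eta$. For $\delta>0$, a real interval $J$ is {\em $\delta$-split} if there is a word $v$ with $L_v\ge(1+\delta)|J|$, whose cut lies in $J$ at distance at least $\delta|J|$ from both ends.

\begin{lemma}\label{Lm:basic}
{\rm(a)} Suppose $d(J)<\eta$. Then $J$ has a unique nearest cell $I_v$. Put $e=(g-f_v)/a$. If $d(J_u)<\eta$ for all proper prefixes $u$ of $w$, then $I_{vw}$ is the cell nearest to $J_w$, and
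$$d(J_w)=\frac1{L_w}\,\sup_{I_w}|e|.$$
{\rm(b)} If $d(J)>0$, then $\Prob(d_0<\eta,\ldots,d_n<\eta)\le4\beta^n/d(J)$.

\noindent{\rm(c)} If $d(J)\ge\eta$, then $J$ is $2\eps$-split.
\end{lemma}
\begin{proof}
Two cells within relative distance $\alpha/10$ of one interval overlap, and the ratio of the shorter length to the longer exceeds $1-\alpha=\beta$. So they are equal. One subdivision multiplies the relative distance by at most $1/\alpha$, and $\eta/\alpha=\alpha/10$. Part (a) follows by induction. On the event in (b), we have $|e(t)|\le\beta^n$, so~(\ref{Eq:affine}) applies.

For (c), remove a piece of length $2\eps a$ from each end of $J$, and let $I_v$ be the smallest cell containing what remains. Its cut lies in the remaining part. If $L_v<(1+2\eps)a$, then $d(J)\le4\eps<\eta$.
\end{proof}

Let $\sigma_1<\sigma_2<\cdots$ be the active times, with $\sigma_j=\infty$ if there are fewer than $j$. By (b), a chain that does not align almost surely has infinitely many. Our first goal is the stronger property
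\begin{equation}\label{Eq:gaps}
\sigma_{j+1}-\sigma_j=O\big(\sigma_j^{1/10}\big).
\end{equation}

\section{Exact recovery}
In this section $p$ is admissible. Then the field ${\mathbb Q}(p)$ has a non-archimedean valuation $\nu$ with $\nu(p)\ne\nu(q)$. For algebraic $p$, take a prime ideal that occurs in $p/q$. For transcendental $p$, take the order of vanishing at $p=0$. Since $p+q=1$, the smaller of the two values is 0.

The reflection $t\mapsto1-t$ exchanges $p$ and $q$ and preserves the lemmas of this section. So we may assume
$$\nu(p)=1,\qquad\nu(q)=0.$$
In particular, the numbers $p^iq^j$ are distinct for distinct pairs $(i,j)$.

Call the right ends of cells {\em marks}. By induction on the depth, every mark $z$ satisfies $\nu(z-1)\ge1$. The marks in $(X_w,Y_w]$ are the images of all marks under $f_w$. Therefore,
\begin{equation}\label{Eq:marks}
\nu(z-z')\ge S_w+1\quad\mbox{and}\quad\nu(z-X_w)=S_w,\qquad\mbox{for marks }z,z'\in(X_w,Y_w].
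\end{equation}
Apply this to the words $w1$, $w01$ and $w001$, noting that $X_{w1}=Y_{w01}=c_w$ and $Y_{w001}=c_w-pqL_w$. For a mark $z=c_w+sL_w$, we get
\begin{equation}\label{Eq:jump}
\begin{aligned}
\nu(z-c_w)&=S_w+1,&&\mbox{if }s\in(0,p]\mbox{ or }s\in(-pq-pq^2,-pq];\\
\nu(z-c_w)&\ge S_w+2,&&\mbox{if }s\in(-pq,0].
\end{aligned}
\end{equation}

\begin{lemma}\label{Lm:flip}
For admissible $p$, recovery from a single flipped bit has probability zero.
\end{lemma}
\begin{proof}
Alignment would give two marks that differ by $2^{-k}$, with $k\ge1$. But $\nu(2^{-k})\le0$, while the difference of two marks has valuation at least 1.
\end{proof}

To control false recoveries, we need an obstruction that is uniform over all starting intervals.

\begin{lemma}\label{Lm:hole}
For admissible $p$, there is an $m$ with the following property. For every $\eps$-split real interval $J$, there is a word $w$ of length $m$ such that no $J_{ww'}$ is a cell.
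\end{lemma}
\begin{proof}
Choose $m_0$ with $\beta^{m_0}<\eps/2$. Then choose $m$ so that $\delta=3\beta^m$ satisfies $2\delta<\eps pq^2\alpha^{m_0}$. Suppose the assertion fails for $J=g([0,1))$.

Call a mark $z$ {\em good} if $g(z)$ is a mark. If $J_u$ is a cell, then $Y_u$ is good and $a\in{\mathbb Q}(p)$. So every open subinterval of $[0,1]$ of length $\delta$ contains a good mark. For good marks,
\begin{equation}\label{Eq:scale}
\nu\big(g(z)-g(z')\big)=\nu(a)+\nu(z-z').
\end{equation}

Let $c_v=g(t_0)$ be the cut that splits $J$. Take good marks $z_-\in(t_0-\delta,t_0)$ and $z_+\in(t_0,t_0+\delta)$. By~(\ref{Eq:jump}), we have $\nu(g(z_+)-g(z_-))=S_v+1$. The map $g$ sends the window $(t_0-\eps,t_0+\eps)$ into $(X_v,Y_v]$. So~(\ref{Eq:marks}) and~(\ref{Eq:scale}) give
\begin{equation}\label{Eq:largest}
\nu(z-z')\ge\nu(z_+-z_-),\qquad\mbox{for all good $z,z'$ in the window.}
\end{equation}

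Let $u'$ be the word of length $m_0$ with $z_+\in(X_{u'},Y_{u'}]$. As $X_{u'}>t_0-\eps/2>0$, we can write $u'=u10\ldots0$. Then $X_{u'}=c_u$, $S_{u'}=S_u+1$ and $L_u\ge\alpha^{m_0}$. Take two good marks within $\delta$ of $c_u$, one on each side. They lie in the window, and by~(\ref{Eq:jump}) their difference has valuation $S_u+1$. So~(\ref{Eq:largest}) gives $\nu(z_+-z_-)\le S_{u'}$. By~(\ref{Eq:marks}), the mark $z_-$ is not in $(X_{u'},Y_{u'}]$.

Thus $z_-\le c_u<z_+$, and $|c_u-t_0|<\delta$. Now~(\ref{Eq:jump}) gives $\nu(z_+-z_-)=S_u+1$, and hence $\nu(a)=S_v-S_u$.

Finally, take a good mark $z\in(c_u-pqL_u-\delta,\ c_u-pqL_u)$. By~(\ref{Eq:jump}), we have $\nu(z-z_-)=S_u+1$, and so
$$\nu\big(g(z)-g(z_-)\big)=S_v+1.$$
On the other hand,
$$0<c_v-g(z)<a(pq+2\delta)<pq(1+\eps)a\le pqL_v.$$
Both $g(z)$ and $g(z_-)$ thus lie in $(c_v-pqL_v,c_v]$. By~(\ref{Eq:jump}), their difference has valuation at least $S_v+2$, a contradiction.
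\end{proof}

\begin{cor}\label{Cor:late}
For admissible $p$, there is a $\gamma\in(0,1)$ such that, from any real starting interval,
$$\Prob(\mbox{the chain aligns, and at least $r$ of the $J_n$ are $\eps$-split})\le C\gamma^r.$$
\end{cor}
\begin{proof}
Consider every $m$th time at which $J_n$ is $\eps$-split. These stopping times are at least $m$ apart. At each of them, the next $m$ bits spell the word of Lemma~\ref{Lm:hole} with conditional probability at least $\alpha^m$. If this ever happens, the chain cannot align.
\end{proof}

\section{False recoveries}
In this section $p$ is admissible and algebraic. All probability bounds are uniform in the starting interval $J\subset[0,1)$.

\subsection{Two estimates}
We use Liouville's inequality in the following form. If $P$ is an integer polynomial of degree at most $k$, with coefficients bounded by $e^k$, then $P(p)=0$ or $|P(p)|\ge e^{-Ck}$. It shows that a very accurate false recovery is an exact recovery from a nearby starting interval.

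\begin{lemma}\label{Lm:exact}
There is a constant $C_1$ such that, for all $k,r\ge1$,
$$\Prob\big(\mbox{some $n\le k$ has $d_n\le e^{-C_1k}$ and at least $r$ active times before it}\big)\le C\gamma^r.$$
\end{lemma}
\begin{proof}
Put $\zeta=e^{-C_1k}$. Consider the maximal cells of length at most $2a$ that meet $J$. Each has length at least $\alpha a$, so there are at most $C$ of them. If $|w|\le k$ and $d(J_w)\le\zeta$, the cell nearest to $J_w$ lies in one of them, say $I_u$. It has the form $I_{uv}$, with $L_v\ge L_w/4$, and hence $|v|\le Ck$.

Fix $u$ and put $G=f_u^{-1}\circ g$. For each such pair $(w,v)$, the map $H=f_v\circ f_w^{-1}$ is within $\zeta L_w/\alpha$ of $G$ on $I_w$. It is therefore within $3\zeta/\alpha$ of $G$ on $[0,1]$. The numbers $(pq)^kH(0)$ and $(pq)^kH(1)$ are integer polynomials in $p$, of degree at most $Ck$ and with coefficients bounded by $e^{Ck}$. If $C_1$ is large, Liouville's inequality forces all these pairs to give the same map $H$.

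Put $J^*=f_u(H([0,1)))$. Then $J^*_w=I_{uv}$ for every one of the pairs. For any word $w'$ of length at most $k$, the ends of $J^*_{w'}$ and $J_{w'}$ differ by at most $6\zeta\alpha^{-k-1}|J_{w'}|$. So, for large $C_1$, the interval $J^*_{w'}$ is $\eps$-split whenever $J_{w'}$ is $2\eps$-split. Apply Lemma~\ref{Lm:basic}(c), then Corollary~\ref{Cor:late} to $J^*$, and sum over $u$.
\end{proof}

This bound is of no use for small $r$. There we use the fact that a long false recovery randomizes the state in which it ends.

\begin{lemma}\label{Lm:spread}
For every $r\ge1$ and $\kappa>0$, there is a $\zeta>0$ such that $0<d(J)\le\zeta$ implies
$$\Prob(d_{\sigma_j+1}\le\zeta\mbox{ for some }j\le r)\le\kappa.$$
\end{lemma}
\begin{proof}
We first show that, given $R$ and $\kappa$, all small enough $\zeta$ satisfy
\begin{equation}\label{Eq:spread}
\Prob(d_{\sigma_1+i}\le\zeta\mbox{ for some }1\le i\le R)\le\kappa,\qquad\mbox{whenever }0<d(J)\le\zeta.
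\end{equation}
We shall choose small numbers $\eta_2>\eta_1>\zeta$, in this order. Let $v$ and $e$ be as in Lemma~\ref{Lm:basic}(a). The slope of $e$ is at most $2\zeta$ in absolute value. For $k=1,2$, let $\rho_k$ be the first time at which $d_n\ge\eta_k$, and put
$$u_k=t|\rho_k,\qquad b_k=e(X_{u_k})/L_{u_k}.$$
For $\zeta<\eta_1/4$, the function $|e|/L_{u_k}$ lies between $\eta_k/2$ and $\eta_k/\alpha$ on $I_{u_k}$. By Lemma~\ref{Lm:basic}(a), the delay $\sigma_1-\rho_k$ is at most a number $s_k$ determined by $\eta_k$ and $p$. Also, $|J_{\sigma_1}|\le C\eta_2|J_{\rho_2}|$.

On $[0,1]$ we have $f_{vu_2}^{-1}\circ g\circ f_{u_2}(z)=z+b_2+O(\zeta)$. So $J_{\sigma_1}\subset I_{vu_2}$, unless the uniform point $T^{\rho_2}t$ is within $C\eta_2$ of 0 or 1. Suppose this inclusion holds and $d_{\sigma_1+i}\le\zeta$ for some $i\le R$. Write $J_{\sigma_1+i}=J_{u_2w}$, with $|w|\le s_2+R$. The cell nearest to this interval has the form $I_{vu_2v'}$, with $L_{v'}\ge L_w/2$. Comparing left ends, we get
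$$b_2=X_{v'}-X_w+O(\zeta).$$
Thus $b_2$ is within $O(\zeta)$ of a finite set $F$ that depends only on $p$, $\eta_2$ and $R$.

Now condition on $\field_{\rho_1}$. If the bits read between $\rho_1$ and $\rho_2$ consist of $i$ ones and $j$ zeros, then
$$b_2=\frac{b_1+O(\zeta)}{p^iq^j},\qquad c\log\frac{\eta_2}{\eta_1}-1\le i+j\le s_1.$$
The finitely many numbers $p^iq^j$ in this range are distinct, and $|b_1|\ge\eta_1/2$. So, for small $\zeta$, each element of $F$ is compatible with at most one pair $(i,j)$. The probability that the next $i+j$ bits contain exactly $i$ ones is at most $C/\sqrt{i+j}$. The probability in~(\ref{Eq:spread}) is therefore at most
$$C\eta_2+\frac{C|F|}{\sqrt{\log(\eta_2/\eta_1)}},$$
which can be made smaller than $\kappa$.

The lemma follows by induction on $r$. The case $r=1$ is~(\ref{Eq:spread}). Let $\zeta'$ serve for $r-1$ and $\kappa/3$. By Lemma~\ref{Lm:basic}(b), there is an $R$ such that
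$$\Prob\big(d_{\sigma_j+1}>\zeta'\mbox{ for all }j<r,\mbox{ and }\sigma_r+1>\sigma_1+R\big)\le\kappa/3.$$
Apply~(\ref{Eq:spread}) with $R$ and $\kappa/3$, taking $\zeta\le\zeta'$.
\end{proof}

\subsection{The length of a false recovery}
When $\sigma_j<\infty$, define the gap $\ell_j=\sigma_{j+1}-\sigma_j$ and its depth $\Delta_j=-\log d_{\sigma_j+1}$. Both may be infinite. When $\sigma_j=\infty$, set both to 0. With $c_0=\frac12\log(1/\beta)$, Lemma~\ref{Lm:basic}(b) gives
\begin{equation}\label{Eq:depth}
\Prob(\ell_j>z,\ \Delta_j\le c_0z)\le Ce^{-c_0z}.
\end{equation}

\begin{theorem}\label{Th:tail}
Let $p$ be admissible and algebraic, and put $\theta=\sqrt\gamma$. For every $A>0$, there is a $K=K(p,A)$ such that, for all $J$, $j\ge1$ and $z>0$,
$$\Prob(\ell_j>z)\le K(z^{-A}+\theta^j).$$
\end{theorem}
\begin{proof}
By~(\ref{Eq:depth}), it suffices to prove this bound for $P_j(z)=\Prob(\Delta_j>z)$. Let $z$ be large, and put $k=\lfloor z/C_1\rfloor$. On the event $\Delta_j>z$, look for the least $r$ with $1\le r<j$ and $\ell_{j-r}>k/(4r^2)$.

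If there is none, then $\sigma_j+1-\sigma_1\le k$. Lemma~\ref{Lm:exact}, applied at time $\sigma_1$, bounds the probability of this case by $C\gamma^j$.

Otherwise, $\sigma_j+1-\sigma_{j-r+1}\le k$. The gap $\ell_{j-r}$ and its depth are known at time $\sigma_{j-r+1}$. Given the past up to that time, Lemma~\ref{Lm:exact} bounds the probability of the rest of the event by $C\gamma^r$. Put $z_r=c_0k/(4r^2)\ge cz/r^2$. By~(\ref{Eq:depth}), the case $\Delta_{j-r}\le z_r$ contributes at most $C\gamma^re^{-z_r}$. The case $\Delta_{j-r}>z_r$ contributes at most $C\gamma^rP_{j-r}(z_r)$.

In this last case we can instead apply Lemma~\ref{Lm:spread} at time $\sigma_{j-r}+1$. The misfit there is nonzero, because $\sigma_j<\infty$. Given $r_0$ and $\kappa$, this bounds the contribution by $\kappa P_{j-r}(z_r)$, for $r\le r_0$ and $z\ge z_0(r_0,\kappa)$.

Put $\omega_r=\kappa$ for $r\le r_0$, and $\omega_r=C\gamma^r$ for $r>r_0$. As $\sum_r\gamma^re^{-cz/r^2}=O(z^{-A})$, there is a constant $C_A$ such that
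$$P_j(z)\le C\gamma^j+C_Az^{-A}+\sum_{r=1}^{j-1}\omega_r\,P_{j-r}(cz/r^2),\qquad z\ge z_0.$$
Choose $r_0$, and then $\kappa$, so that $\sum_r\omega_r\big((r^2/c)^A+\theta^{-r}\big)\le\frac12$. Take $K\ge\max(2C,2C_A,z_0^A)$. The bound is trivial for $z<z_0$, and it follows for $z\ge z_0$ by induction on $j$.
\end{proof}

\begin{cor}\label{Cor:density}
Let $p$ be admissible and algebraic. Almost surely, if the chain does not align, then~{\rm(\ref{Eq:gaps})} holds and $\sigma_j\le C_2\,j$ for all large $j$. Here $C_2$ depends only on $p$.
\end{cor}
\begin{proof}
By Theorem~\ref{Th:tail} with $A=20$ and the Borel--Cantelli lemma, $\ell_j\le j^{1/10}$ for all large $j$. As $j\le\sigma_j+1$, this gives~(\ref{Eq:gaps}).

Given $N$, put $k=\lceil N^{1/10}\rceil$ and $\ell'_j=\min(\ell_j,k)$. For $j\ge k$, the theorem applied at time $\sigma_{j-k+1}$ gives
$$\E[\ell'_j\given\field_{\sigma_{j-k+1}}]\le C(1+k\theta^k)\le C.$$
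Subtract these conditional means from the $\ell'_j$. The resulting variables are bounded by $k$, and they are orthogonal when their indices differ by $k$ or more. Their sum up to $N$ has variance $O(Nk^3)$. Chebyshev's inequality gives $\Prob(\sum_{j\le N}\ell'_j>CN)=O(N^{-7/10})$, which is summable along powers of 2. On the event of no alignment, the truncation changes the sum by a bounded amount.
\end{proof}

\section{The slip between the two messages}
In this section $p\in(0,1)$ is arbitrary. We compare the numbers of ones in the two messages by means of a martingale.

\subsection{A Takagi function}
Let $\psi$ vanish at 0 and 1, with slope $-p$ on $[0,q]$ and slope $q$ on $[q,1]$. Put
$$\tau(x)=\sum_{n\ge0}L_{x|n}\,\psi(T^nx),\qquad\tau(1)=0,\qquad Z_w=S_w-p|w|.$$
The $n$th term is 1-Lipschitz and is bounded by $\beta^n$. So $\tau$ has modulus of continuity $C\delta\log(2/\delta)$. Moreover,
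\begin{equation}\label{Eq:self}
\tau(f_w(z))=\tau(X_w)+L_w\big(Z_wz+\tau(z)\big).
\end{equation}
It follows that, over a subinterval of $I_w$ of length $\kappa L_w$,
\begin{equation}\label{Eq:chord}
\mbox{the chord of $\tau$ has slope }Z_w+O\big(\log(2/\kappa)\big).
\end{equation}
For $J=g([0,1))$, define $\phi_J(z)=\tau(g(z))/a-\tau(z)$. By~(\ref{Eq:self}),
\begin{equation}\label{Eq:restrict}
\phi_{J_w}-\frac1{L_w}\,\phi_J\circ f_w\quad\mbox{is affine.}
\end{equation}
Also by~(\ref{Eq:self}), the function $\phi_J$ is affine when $J$ is a cell. The next lemma is a uniform converse.

\begin{lemma}\label{Lm:bend}
There are $m$ and $c_1>0$, depending only on $p$, with the following property. If $d(J)\ge\eta$ and $\lambda$ is affine, then $|\phi_J-\lambda|\ge c_1$ throughout some cell of depth $m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lm:basic}(c), there is a cut $c_v=g(t_0)$ with $t_0\in[\eps,1-\eps]$ and $W=L_v/a\ge1+\eps$. On the window $|z-t_0|<\eps$, the function $\phi_J$ differs by an affine function from
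$$\chi(z)=W\tau\Big(q+\frac{z-t_0}W\Big)-\tau(z).$$

We claim that $\chi$ is not affine there. Put
$$\Gamma_z(\delta)=\frac{\tau(z+\delta)+\tau(z-\delta)-2\tau(z)}\delta.$$
The cells of the words $10^k$ and $01^k$ adjoin $q$, and $Z_{10^k}\to-\infty$, while $Z_{01^k}\to+\infty$. By~(\ref{Eq:chord}), we get $\Gamma_q(\delta)\to-\infty$ as $\delta\to0$. If $z\in(0,1)$ is not a cut, then $T^nz\in I_{01}$ for infinitely many $n$. For these $n$, the values $\Gamma_z(\alpha^2L_{z|n})$ are bounded, by~(\ref{Eq:chord}).

If $\chi$ were affine, we would have $\Gamma_{t_0}(\delta)=\Gamma_q(\delta/W)$ for small $\delta$. So $t_0$ would be a cut $c_u$, and~(\ref{Eq:self}) would give $\Gamma_q(\delta/L_u)=\Gamma_q(\delta/W)$ for small $\delta$. Since $L_u\le1<W$, the function $\Gamma_q$ would be constant along a sequence tending to 0. This contradiction proves the claim.

Hence the window contains points $z_1<z_2<z_3<z_4$ such that the chords of $\chi$ over $[z_1,z_2]$ and $[z_3,z_4]$ have different slopes. This persists under small changes of $t_0$, $W$ and the $z_i$. For all large $W$, we can use any points within $\eps/10$ of $t_0\pm\eps/3$ and $t_0\pm2\eps/3$. Indeed, by~(\ref{Eq:chord}), the two slopes then tend uniformly to $+\infty$ and $-\infty$ as $W\to\infty$.

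By compactness, there are $\delta,c>0$, independent of $(t_0,W)$, with this property: the window contains four intervals of length $\delta$, at least $\delta$ apart, such that the two slopes differ by at least $c$ for every choice of the $z_i$ in them. So these intervals cannot all contain a point where $|\phi_J-\lambda|<c\delta/4$. Each of them contains a cell of depth $m$, once $3\beta^m<\delta$.
\end{proof}

\subsection{False recoveries for almost every $p$}
\begin{lemma}\label{Lm:ae}
There is a Lebesgue null set ${\cal N}\subset(0,1)$, containing all algebraic numbers of $(0,1)$, with the following property. Let $p\notin{\cal N}$, and let $h$ be a dyadic map. For almost every $x$ with $h(x)\in(0,1)$, the chain $h(I_{x|n})$ either aligns or satisfies~{\rm(\ref{Eq:gaps})}.
\end{lemma}
\begin{proof}
Fix $h$, of slope $a$, and put $\phi=\tau\circ h-a\tau$. At a large active time $n$, Lemma~\ref{Lm:bend} and~(\ref{Eq:restrict}) show that $\phi\ne0$ on a fraction at least $\alpha^m$ of $I_{x|n}$. By L\'evy's zero-one law, $\phi(x)\ne0$ for almost every $x$ whose chain does not align. This holds for each $p$.

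Now let $p$ range over a compact subinterval of $(0,1)$, and fix $\kappa>0$. Constants may depend on this subinterval, on $h$ and on $\kappa$. For words $u,v$ with $|u|=n$, consider the polynomial $Q(p)=h(X_u)-X_v$. Since $pq\,\partial_pL_w=L_wZ_w=\tau(Y_w)-\tau(X_w)$, summing over cells gives $pq\,\partial_pX_w=\tau(X_w)$. Thus
$$pq\,Q'(p)=a\tau(X_u)-\tau(X_v).$$
Each $X_w$ is a sum of monomials $p^iq^j$ of distinct total degrees. So $Q'$ and $Q''$ are bounded on compact subintervals, uniformly in $u$ and $v$.

Let $E_{uv}$ be the compact set of $p$ in our subinterval for which $|Q'(p)|\ge\kappa$ and the ends of $I_v$ are within $n^{-2}aL_u$ of those of $h(I_u)$. For $p_0\in E_{uv}$, consider the interval $|p-p_0|<cL_u(p_0)$, with $c$ small and $n$ large. On it, $L_u$ and $L_v$ change by factors $1+o(1)$, because $|v|\le Cn$. Also, $|Q'|\ge\kappa/2$, and $|h(I_u)\cap I_v|\ge aL_u/2$. The bound on $Q'$ shows that $E_{uv}$ occupies a fraction $O(n^{-2})$ of this interval.

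Cover $E_{uv}$ by such intervals, with no point covered more than twice. We get
$$\sum_{u,v}\int_{E_{uv}}L_u\,dp\le\frac C{n^2}\int\sum_{u,v}|h(I_u)\cap I_v|\ {\bf 1}_{\{aL_u/2\le L_v\le2aL_u\}}\,dp\le\frac C{n^2}.$$
The middle integral is over a slightly larger compact subinterval. The last step holds because a point lies in a bounded number of cells of comparable length.

By the Borel--Cantelli lemma, for almost every $(p,x)$ and every rational $\kappa>0$, only finitely many $n$ have $p\in\bigcup_vE_{x|n,\,v}$. If $d_n\le n^{-2}$ along a subsequence, then $pq\,Q'(p)\to-\phi(x)$ for the nearest cells. So $\phi(x)\ne0$ implies $d_n>n^{-2}$ for all large $n$. Lemma~\ref{Lm:basic}(b) and the Borel--Cantelli lemma then give an active time in $[n,n+C\log n]$ for all large $n$. We conclude by Fubini's theorem and a countable union of null sets.
\end{proof}

\subsection{The counts of ones wander apart}
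\begin{lemma}\label{Lm:slip}
Almost surely, if there are infinitely many active times and~{\rm(\ref{Eq:gaps})} holds, then for every $K_0$ the set $\{n:|S_{t|n}-S_{y|n}|\le K_0\}$ has density zero.
\end{lemma}
\begin{proof}
Here constants may depend on $J$. Let $D_n$ be the slope of the chord of $\phi_J$ over $I_{t|n}$. This is a martingale. It equals the slope of the chord of $\tau$ over $J_n$, minus $Z_{t|n}$.

For $n\le N$, let $I_v$ be the smallest cell containing $J_n$. Then $v$ is a prefix of the message of $y$, with $|v|+2\le CN$. Let $R_N$ be the length of the longest run of equal bits of that message that begins by position $CN$. Since $c_v$ and $y$ both lie in $J_n$, we have $|J_n|\ge|y-c_v|\ge\alpha^{R_N+2}L_v$. So~(\ref{Eq:chord}) gives
\begin{equation}\label{Eq:D}
D_n=Z_v-Z_{t|n}+O(R_N).
\end{equation}
The density of $y$ is at most $1/a$. Hence $R_N=O(\log N)$, almost surely and in the mean. Doob's inequality for $Z_{y|i}$, $i\le CN$, now gives $\E|D_N|\le C\sqrt N$.

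Let $1\le K\le\sqrt N$, and put $\Phi(z)=\sqrt{K^2+z^2}$. Suppose $n$ is active. Apply Lemma~\ref{Lm:bend} to $J_n$, with $\lambda$ the chord of $\phi_{J_n}$ over $[0,1]$. The difference $\phi_{J_n}-\lambda$ vanishes at 0 and has size at least $c_1$ at the left end of a cell of depth $m$. So its chord over some cell of depth $m$ has slope of size at least $c_1$. By~(\ref{Eq:restrict}),
$$\Prob\big(|D_{n+m}-D_n|\ge c_1\given\field_n\big)\ge\alpha^m.$$
The function $\Phi$ is convex, with $\Phi''\ge c/K$ on $[-K-c_1,K+c_1]$. Therefore, for every $n$,
$$\E[\Phi(D_{n+m})\given\field_n]-\Phi(D_n)\ge\frac cK\,{\bf 1}_{\{n\ {\rm active},\ |D_n|\le K\}}.$$
Summing over $n\le N$, we find that the expected number of active $n\le N$ with $|D_n|\le K$ is $O(K\sqrt N)$. Take $K=N^{1/9}$, and apply Markov's inequality along powers of 2. Almost surely, this number is $O(N^{2/3})$.

Now let $\sigma_1\le n\le N$ and $|S_{t|n}-S_{y|n}|\le K_0$. By~(\ref{Eq:gaps}), there is an active $n'\le n$ with $n-n'=O(N^{1/10})$. Then $|S_{t|n'}-S_{y|n'}|=O(N^{1/10})$, so $\log(L_{y|n'}/|J_{n'}|)=O(N^{1/10})$. The word $v$ in~(\ref{Eq:D}) for the time $n'$ thus satisfies $|v|=n'+O(N^{1/10})$. Hence $D_{n'}=O(N^{1/10})$, and $|D_{n'}|\le K$ for large $N$. The number of such $n$ is therefore $O(N^{2/3+1/10})=o(N)$.
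\end{proof}

\section{The limiting distribution of the decoded message}
We can now prove the all-or-nothing law. The empty error pattern is allowed, so the true message may be one of those compared.

\begin{theorem}\label{Th:main}
Let $p$ be admissible and algebraic (for example, rational and different from $1/2$), or let $p$ lie outside the null set $\cal N$. Almost surely, the following holds for every finite collection of error patterns, which turn the code stream $x$ into $y_1,\ldots,y_M$. If no two of the decoded messages share a tail, then for all words $w_1,\ldots,w_M$,
$$\lim_{N\to\infty}\frac1N\,\#\big\{n<N:\ T^ny_i\in I_{w_i}\mbox{ for }i=1,\ldots,M\big\}=\prod_{i=1}^ML_{w_i}.$$
That is, the messages have the joint block frequencies of $M$ independent copies of the source.
\end{theorem}
\begin{proof}
By countability, we may fix dyadic maps $h_i$ and an interval of $x$ on which $y_i=h_i(x)$. Each pair $y_i,y_j$ is related by the dyadic map $h_j\circ h_i^{-1}$, and its chain does not align. Corollary~\ref{Cor:density} or Lemma~\ref{Lm:ae} gives~(\ref{Eq:gaps}), so Lemma~\ref{Lm:slip} applies. The prefix removed in Section~\ref{Sec:chain} changes the counts of ones by a bounded amount. Since $p\ne q$, we obtain, for $i\ne j$,
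\begin{equation}\label{Eq:apart}
\Big|\log\frac{L_{y_i|n}}{L_{y_j|n}}\Big|=\big|S_{y_i|n}-S_{y_j|n}\big|\,\Big|\log\frac pq\Big|\longrightarrow\infty,
\end{equation}
along a set of $n$ of density one.

Let $F_1,\ldots,F_M$ be functions of the first $m\ge1$ decoded bits, each with mean zero. It suffices to show that the averages of $\prod_iF_i(T^ny_i)$ tend to 0. Indeed, the same then holds for every subcollection, and we can write each indicator as its mean plus a function of mean zero.

Put $U^i_n=h_i^{-1}(I_{y_i|n})$, an interval containing $x$. Say that $i$ {\em leads} at time $n$ if $U^i_n\subset U^j_{n+m}$ for all $j\ne i$. At most one index leads. The word $y_i|n$ determines whether $i$ leads and, if it does, determines the words $y_j|(n+m)$ for $j\ne i$. So
$$\xi^i_n={\bf 1}_{\{i\ {\rm leads\ at}\ n\}}\prod_{j\ne i}F_j(T^ny_j)$$
is a bounded function of $y_i|n$. Under Lebesgue measure for $y_i$, the terms $\xi^i_nF_i(T^ny_i)$ are bounded martingale differences along each residue class modulo $m$. Their averages tend to 0 almost surely.

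It remains to show that some index leads along a set of density one. Fix $\kappa>0$. Index $i$ leads if, for all $j\ne i$, we have $|U^i_n|\le\kappa\alpha^m|U^j_n|$ and $T^{n+m}y_j\in(\kappa,1-\kappa)$. By~(\ref{Eq:apart}), some $i$ meets the first condition along a set of density one. By the ergodic theorem, the second fails on a set of upper density at most $2M\kappa$. Let $\kappa\to0$.
\end{proof}

Combining the theorem with Lemma~\ref{Lm:flip} gives the effect of one error.

\begin{cor}\label{Cor:flip}
Let $p$ be as in Theorem~\ref{Th:main}. Almost surely, flipping any one bit of the code stream makes the decoded message asymptotically independent of the true one, in the sense of that theorem. In particular, the fraction of wrong bits tends to $2pq$.
\end{cor}

The proof rests on a slip between the two messages, so one might hope to repair the damage by realigning them. The next theorem rules this out. The edit distance ${\rm ed}(u,v)$ is the least number of substitutions, insertions and deletions that turn $u$ into $v$.

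\begin{theorem}\label{Th:edit}
Let $p$ be admissible and algebraic. There is a $\kappa=\kappa(p)>0$ such that, almost surely, for every error pattern from which the decoder does not recover,
$$\liminf_{n\to\infty}\frac1n\,{\rm ed}(x|n,\,y|n)\ge\kappa.$$
\end{theorem}
\begin{proof}
We use the setting of Section~\ref{Sec:chain}, since removing a prefix changes the distance by a bounded amount. Put $\delta=1/(2C_2)$. Let $b$ be a large block length, and let $\kappa\le\delta/(2b)$.

Suppose $n$ is large and ${\rm ed}(t|n,y|n)\le\kappa n$. Record the positions and kinds of the edits in a {\em script}. There are at most $e^{\omega(\kappa)n}$ scripts, where $\omega(\kappa)\to0$ as $\kappa\to0$.

By Corollary~\ref{Cor:density}, some residue class modulo $b$ contains at least $\delta n/b$ active times $i\le n-b$. The blocks of $b$ bits that follow the times of this class are disjoint, and each edit spoils at most one. So at least $\delta n/(2b)$ blocks follow an active time $i$ and reappear intact in $y|n$, after a position $j=j(i)$ fixed by the script. For such a block,
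\begin{equation}\label{Eq:match}
|T^it-T^jy|\le\beta^b.
\end{equation}
Say that it is of the first type if $L_{y|j}\ge|J_i|/2$, and of the second type otherwise. Fix the script and the residue class.

For the first type, condition on $\field_i$, with $i$ active. At most four cells $I_v$ of depth $j$ and length at least $|J_i|/2$ meet $J_i$. For each, put $G=f_v^{-1}\circ g\circ f_{t|i}$. As $d_i\ge\eta$, we have $\max_{[0,1]}|G(z)-z|\ge\eta/2$. By~(\ref{Eq:affine}), the relation~(\ref{Eq:match}) confines $T^it$ to four intervals of length $O(\beta^b)$. Enlarge these to unions of cells of depth $b$. We obtain an event in $\field_{i+b}$, of conditional probability at most $C\beta^b$, that is necessary for a block of the first type at $i$.

For the second type, let $y$ be uniform on $[0,1)$, which costs a factor $1/a$ in the final probability. Condition on $v=y|j$. At most two intervals $J_u$, with $|u|=i$ and $|J_u|>2L_v$, meet $I_v$. For each, the map $f_u^{-1}\circ g^{-1}\circ f_v$ has slope less than $1/2$. So~(\ref{Eq:match}) again implies an event of conditional probability at most $C\beta^b$, now determined by $y|(j+b)$. The intact blocks are disjoint in $y|n$ as well.

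One of the two types occurs at least $\delta n/(4b)$ times. By successive conditioning, the probability of this is at most
$$\Big(1+\frac1a\Big)\,2^{n/b}\,(C\beta^b)^{\delta n/(4b)}.$$
For large $b$ this is $O(e^{-cn})$, where $b$ and $c$ depend only on $p$. Choose $\kappa$ with $\omega(\kappa)<c/2$. Sum over scripts and residue classes, and apply the Borel--Cantelli lemma.
\end{proof}

The conclusions carry over to finite messages. Suppose the coder stops after $n$ bits and sends any point of $I_{x|n}$. A fixed error pattern is applied, and $n$ bits are decoded. Let $H$ be the entropy of the source in nats. Almost surely, the received point is within $e^{-Hn+o(n)}$ of $y$. By the strong law and the Borel--Cantelli lemma, the distance from $y$ to the ends of $I_{y|k}$ is $e^{-Hk+o(k)}$. So the first $n-o(n)$ decoded bits are those of $y$. The limiting block frequencies and the bound on the edit distance are unchanged.

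\section{Concluding remarks}
For a binary memoryless source with rational $p\ne1/2$, we determined what a finite burst of errors does to the exact arithmetic decoder. Almost surely, it either damages a finite prefix only, or leaves a message that is asymptotically independent of the true one and at linear edit distance from it. A single flipped bit almost surely has the second effect. The limiting error rate is then $2pq$, which approaches $1/2$ as $p\to1/2$ through such values, although it is 0 at $p=1/2$ itself. The law of the code stream is the same for all these sources~\cite{MR}, so it gives no sign of this discontinuity.

The independence statement also holds for almost every $p$, while the bound on the edit distance is proved only for admissible algebraic $p$. We have not treated irrational $p$ whose odds are an algebraic unit, nor the transcendental members of $\cal N$. Larger alphabets, adaptive models and finite-precision coders are also outside the scope of the proofs.

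\end{document}
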